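# Bilinear Heat Transfer with Quadratic Output: Optimal $\mathcal H_2$ Errors under Mesh Refinement and Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\mathcal H_2$ model reduction of bilinear systems with quadratic outputs (BQO systems) rests on first-order conditions. These do not reveal how small the best error is, or how it depends on the mesh behind the full model. We study both questions for a standard test problem, the heat equation with Robin boundary control on a $k\times k$ grid, with the input scaling held at a fixed fraction of its critical value. As $k\to\infty$, the relative error of all models of order $r=o(\log k)$ stays bounded away from zero. When $r/\log k$ tends to a positive number, we express the limit of the globally optimal error through a Jacobi theta function. The formula holds for every ratio if one edge is controlled, and above an explicit threshold if two edges are. For two edges and positive ratios below a second threshold, we determine the limit for the mean temperature. It is reached by modeling the nonlinearity of one edge only, and no model that treats the two inputs symmetrically reaches it.

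**Key words.** $\mathcal H_2$ model order reduction, bilinear systems, quadratic outputs, boundary control, universal optimality

**MSC codes.** 93A15, 93B11, 93C10, 41A20

## 1. Introduction

A bilinear system with quadratic outputs (BQO system) is given in state-space form by
$$
\dot x=Ax+\sum_{j=1}^m (N_jx+b_j)u_j,\quad x(0)=0,\qquad y_\ell=C_\ell x+x^TM_\ell x,\quad \ell=1,\dots,p, \tag{1.1}
$$
with real matrices and symmetric $M_\ell$. Faßbender, Gugercin and Peters [8] defined an $\mathcal H_2$ norm for this class. They derived necessary conditions for a reduced BQO system to minimize the error, and gave an iteration that enforces them upon convergence.

One of their two test problems, taken from [4], is the heat equation on the unit square. It has the Robin conditions $\partial_n x=u_j(x-1)$ on two adjacent edges and $x=0$ on the other two. The outputs are the mean and the mean square of the temperature. We use the standard finite differences on a $k\times k$ grid. Let $h=1/(k+1)$ and
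$$
T=h^{-2}\big(\operatorname{tridiag}(1,-2,1)+e_1e_1^T\big)\in\mathbb R^{k\times k},\qquad v=h^{-1/2}e_1,\qquad \bar e=k^{-1/2}[1,\dots,1]^T,
$$
and put $V_1=v\otimes I$, $V_2=I\otimes v$ and $f=-(hk)^{-1/2}\bar e$. After dividing the state by $k$, the system is
$$
A=T\otimes I+I\otimes T,\quad N_j=\gamma V_jV_j^T,\quad b_j=\gamma V_jf,\quad y_1=Cx,\quad y_2=x^Tx, \tag{1.2}
$$
where $C=(\bar e\otimes\bar e)^T$. The factor $\gamma>0$ is the input scaling used in [8] to make the Gramian exist. We denote (1.2) by $\mathcal S$, and the system with the single output $y_\ell$ by $\mathcal S_\ell$. Besides $m=2$, we allow $m=1$, that is, $u_2=0$.

One hopes that the order of a good reduced model is determined by the physics and not by the grid. We therefore ask: *does the order needed for a given $\mathcal H_2$ accuracy stay bounded as the grid is refined, and what is the least error at a given order?*

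The boundary response $g(t)=v^Te^{Tt}v$ governs the answer. For $m=2$, the Gramian exists exactly when $\theta:=\gamma^2\|g\|_{L^2}^2<1$. We keep $\theta\in(0,1)$ fixed as $k\to\infty$. The optimal errors are then described by
$$
\Theta(d)=\sum_{n\in\mathbb Z}\operatorname{sech}(2\pi^2nd),\qquad z(d)=\frac{\Theta(d)}{\Theta(d)-\theta},\qquad E_\ell(d)=1-\big((1-\theta)z(d)\big)^\ell \tag{1.3}
$$
for $d>0$, extended to $d=0$ by $z(0)=1$. By Jacobi's identity, $\Theta(d)=\vartheta_3(e^{-2\pi^2d})^2$.

The $\mathcal H_2$ optimality conditions for bilinear systems [3, 14], for linear systems with quadratic outputs [12], and for BQO systems [8, 9] are local. Global error estimates are known for scalar linear problems. They include least squares bounds for exponential sums [11], asymptotics for Markov functions [2], and lower bounds from Hankel operators [1]. Geometrically spaced exponents are a standard way to approximate power laws [5], and a sharp uniform rate on the half-line was found recently [15]. Our problem requires the exact error at a finite number of states per time scale, for several inputs and all Volterra kernels at once.

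Two ingredients come from other fields. The scaling $\gamma^2\asymp1/\log k$ and the factor $1/(1-\theta)$ are known from marginally relevant pinning models [6, Theorem 2.13], and Section 3 establishes that mechanism for (1.2). The auxiliary function in Lemma 4.1 is the one with which Cohn and Kumar [7, Section 9] proved the universal optimality of $\mathbb Z$. Their bound concerns points on a line, which here correspond to real poles of a scalar system. We combine it with a rank–trace inequality, as in the Welch bound [13], to cover arbitrary state-space models.

For fixed $\theta\in(0,1)$ and $k\to\infty$, we obtain the following results.

- We prove a lower bound on the norm of a linear system of given order in terms of its correlation with $g$ (Theorem 4.2), and transfer it to reduced BQO systems (Proposition 5.1).
- At order $r\sim2md\log k$, the least squared relative error for $y_\ell$ tends to $E_\ell(d)$. This holds for all $d>0$ if $m=1$, and for $d$ above an explicit threshold if $m=2$ (Theorem 5.3).
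- For $m=2$, the output $y_1$ and small $d>0$, we find the limit as well and show that symmetric reduced models miss it (Theorem 5.3).
- For $m=2$, a relative error $\epsilon$ requires $(4/\pi^2+o(1))\log k\,\log(1/\epsilon)$ states, where first $k\to\infty$ and then $\epsilon\to0$ (Corollary 6.1).

Section 2 fixes notation, and Section 3 describes the Volterra kernels of (1.2) on fine grids. Section 4 contains the linear inequality, which Section 5 uses to determine the optimal errors. Section 6 discusses consequences for the reduced order and the outputs.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for all large $k$, where $c$ depends only on fixed parameters such as $\theta$. Norms of functions of $t$ are $L^2(0,\infty)$ norms, with the Frobenius norm for matrix values.

We call (1.1) *admissible* if $A$ is stable and the series $P=\sum_{i\ge1}P_i$ for its reachability Gramian converges. Here $P_i$ is the Gram matrix of the kernels
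$$
e^{At_i}N_{j_i}\cdots e^{At_2}N_{j_2}e^{At_1}b_{j_1},
$$
integrated over all times and summed over all input indices. Admissibility suffices for the norm of [8, Definition 4.1] to be defined, and it follows from the conditions assumed there. All reduced systems below are admissible and otherwise arbitrary.

As in bilinear realization theory [10], we collect the kernels in a Fock space. Let $\mathcal K=L^2(0,\infty;\mathbb R^m)$ and
$$
\mathcal F=\mathbb R\Omega\oplus\mathcal K\oplus\mathcal K^{\otimes2}\oplus\cdots=\mathbb R\Omega\oplus(\mathcal K\otimes\mathcal F),\qquad\|\Omega\|=1.
$$
The kernels form a column $\xi$ of elements of $\mathcal F$, with $(t_i,j_i)$ in the first tensor factor. Its entries are orthogonal to $\Omega$, and its Gram matrix is $P$.

For a matrix function $G(t)$ and a column $\eta$ of elements of $\mathcal F$, let $G\circ_j\eta$ have the entries $\sum_b(G_{ab}e_j)\otimes\eta_b$. Then
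$$
\xi=\sum_j e^{At}\circ_j(N_j\xi+b_j\Omega),\qquad\Big\|\sum_jG_j\circ_j\eta_j\Big\|^2=\sum_j\int_0^\infty\|G_j(t)\eta_j\|^2dt. \tag{2.1}
$$
Put $M[\xi]=\sum_{a,b}M_{ab}\,\xi_a\otimes\xi_b\in\mathcal F\otimes\mathcal F$. With hats marking reduced quantities, the squared $\mathcal H_2$ distance of [8] is
$$
\sum_{\ell=1}^p\Big(\|C_\ell\xi-\widehat C_\ell\widehat\xi\|^2+\|M_\ell[\xi]-\widehat M_\ell[\widehat\xi]\|^2\Big). \tag{2.2}
$$
The output kernels of (1.2) are $K_1(\xi)=C\xi$ and $K_2(\xi)=I[\xi]$. They satisfy
$$
\|K_\ell(\xi)-K_\ell(\xi')\|\le(\|\xi\|+\|\xi'\|)^{\ell-1}\|\xi-\xi'\|. \tag{2.3}
$$

For $m=2$, let $\mathsf J$ be the unitary map of $\mathcal F$ that exchanges the two inputs in every factor. A system is *symmetric* if its linear and quadratic output kernels are fixed by $\mathsf J$ and $\mathsf J\otimes\mathsf J$, respectively. Reflecting the square in its diagonal shows that (1.2) is symmetric.

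## 3. Gramians and Volterra kernels of the heat equation

The orthonormal eigenpairs of $-T$ are
$$
\lambda_i=\frac4{h^2}\sin^2\alpha_i,\qquad\phi_i=\frac2{\sqrt{2k+1}}\big[\cos((2a-1)\alpha_i)\big]_{a=1}^k,\qquad\alpha_i=\frac{(2i-1)\pi}{4k+2}.
$$
From $2\alpha/\pi\le\sin\alpha\le\alpha$ and $\sum_a\cos((2a-1)\alpha)=\sin(2k\alpha)/(2\sin\alpha)$, we get
$$
i^2\le\lambda_i\le18i^2,\qquad|\phi_i^Tv|\le2,\qquad|\phi_i^T\bar e|\le2/i,\qquad g(t)\lesssim t^{-1/2}e^{-t/2}. \tag{3.1}
$$
Throughout, $L=2\log k$.

**Lemma 3.1.** *Let $g_*(t)=(\pi t)^{-1/2}$ on $[k^{-2},1]$ and $g_*=0$ elsewhere. Then $\|g-g_*\|\lesssim1$. In particular, $\|g\|^2\sim L/\pi$.*

*Proof.* The function $\psi(\alpha)=\cos^2\alpha\,\exp(-4th^{-2}\sin^2\alpha)$ decreases from $1$ to $0$ on $[0,\pi/2]$. Comparing a Riemann sum with its integral gives, uniformly in $t$,
$$
g(t)=\frac{4}{h(2k+1)}\sum_{i=1}^k\psi(\alpha_i)=\frac2\pi\int_0^{2/h}\sqrt{1-h^2s^2/4}\;e^{-ts^2}ds+O(1).
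$$
Since $0\le1-\sqrt{(1-a)_+}\le a$ for $a\ge0$, this equals $(\pi t)^{-1/2}+O(1+h^2t^{-3/2})$. The remainder is bounded in $L^2(k^{-2},1)$. For $t<k^{-2}$ use $g\le1/h$, and for $t>1$ use (3.1). ∎

**Lemma 3.2.** *System (1.2) is admissible if $\theta=\gamma^2\|g\|^2<1$. For $m=2$, this condition is also necessary.*

*Proof.* The kernels for $m=1$ are among those for $m=2$, so let $m=2$. Put $\mathcal L=-(A\otimes I+I\otimes A)>0$ and $\mathcal R=\sum_jN_j\otimes N_j\ge0$. Since $\operatorname{vec}P_{i+1}=\mathcal L^{-1}\mathcal R\operatorname{vec}P_i$, the series converges if $\mathcal L-\mathcal R>0$. Up to a permutation, $\mathcal L-\mathcal R$ is the Kronecker sum of two copies of
$$
-(T\otimes I+I\otimes T)-\gamma^2(v\otimes v)(v\otimes v)^T .
$$
This rank-one update is positive definite exactly when $\gamma^2\int_0^\infty g^2dt<1$.

Conversely, if $P$ exists, it is entrywise nonnegative and $(\mathcal L-\mathcal R)\operatorname{vec}P=\sum_jb_j\otimes b_j$. The right side is entrywise nonnegative and nonzero. By the Perron–Frobenius theorem, the least eigenvalue of $\mathcal L-\mathcal R$ has a positive eigenvector. Pairing the equation with that vector shows that the eigenvalue is positive. ∎

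From now on, $\theta\in(0,1)$ is fixed and $\gamma=\sqrt\theta/\|g\|$, so that $\gamma\to0$. Define $\omega_j\in\mathcal F$ by
$$
\omega_j=\Omega+\gamma g\circ_j\omega_j,\qquad\text{so that}\quad\|\omega_j\|^2=(1-\theta)^{-1}. \tag{3.2}
$$
For $\eta\in\mathcal F^m$, put $\xi[\eta]=\sum_j(e^{At}b_j)\circ_j\eta_j$. The next result says that, in the $\mathcal H_2$ norm, each edge acts as a scalar feedback loop that drives the linear heat equation.

**Proposition 3.3.** *For $\ell=1,2$, we have $\|\mathcal S_\ell\|_{\mathcal H_2}\asymp\gamma^\ell$ and $\|K_\ell(\xi)-K_\ell(\xi[\omega])\|\lesssim\gamma^{\ell+1}$.*

*Proof.* Let $m=2$; for $m=1$, the cross terms are absent. We have $V_j^Te^{At}V_j=g(t)e^{Tt}$ and
$$
V_1^Te^{At}V_2=V_2^Te^{At}V_1=G(t):=e^{Tt}vv^Te^{Tt}.
$$
For $w=\sum_iw_i\phi_i$, (3.1) and Hilbert's inequality give
$$
\int_0^\infty\|G(t)w\|^2dt=\int_0^\infty g(2t)(v^Te^{Tt}w)^2dt\lesssim\sum_{i,i'}\frac{|w_i||w_{i'}|}{\sqrt{i^2+i'^2}}\lesssim\|w\|^2 .
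$$
This extends to $w\in\mathcal F^k$ by expansion in an orthonormal basis. Moreover, $\|(e^{Tt}-I)f\|^2\lesssim\sum_i\min(i^{-2},t)\lesssim\sqrt t$, so $g(t)(e^{Tt}-I)f$ is bounded in $L^2$.

Put $\zeta_j=V_j^T\xi+f\Omega$ and $\delta_j=\zeta_j-f\omega_j$. These have finite norm by Lemma 3.2. From (2.1) and (3.2),
$$
\delta_1=\gamma(ge^{Tt})\circ_1\delta_1+\gamma\big(g(e^{Tt}-I)f\big)\circ_1\omega_1+\gamma G\circ_2\zeta_2 .
$$
Hence $(1-\sqrt\theta)\|\delta_1\|\lesssim\gamma(1+\|\delta_2\|)$. The same holds with the indices exchanged, so $\|\delta_j\|\lesssim\gamma$. Now
$$
\xi-\xi[\omega]=\gamma\sum_j(e^{At}V_j)\circ_j\delta_j,\qquad\|e^{At}V_j\|_2^2\le g(2t).
$$
Therefore $\|\xi-\xi[\omega]\|\lesssim\gamma^2$, and similarly $\|\xi[\omega]\|\lesssim\gamma$. With (2.3), this proves both upper bounds.

For the lower bound, $e^{Tt}\ge0$ and $\sqrt2\,\bar e\ge\phi_1\ge0$ hold entrywise, and $\phi_1^Tv\ge1$. Thus
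$$
|Ce^{At}b_1|\ge\gamma(\bar e^Te^{Tt}v)(\bar e^Te^{Tt}\bar e)\gtrsim\gamma e^{-36t}.
$$
So $\|\mathcal S_1\|^2_{\mathcal H_2}=CPC^T\gtrsim\gamma^2$, and $\|\mathcal S_2\|_{\mathcal H_2}=\|P\|_F\ge CPC^T$. ∎

The effect of approximating the loops $\omega_j$ is explicit.

**Lemma 3.4.** *Let $\eta\in\mathcal F^m$ satisfy $\langle\eta_j,\omega_j\rangle=\|\eta_j\|^2=:z_j$. Then*
$$
\frac{\|K_\ell(\xi[\omega])-K_\ell(\xi[\eta])\|^2}{\|K_\ell(\xi[\omega])\|^2}\ \ge\ 1-\frac{(1-\theta)^\ell}{m}\sum_jz_j^\ell,
$$
*with equality if $\ell=1$ or if all $z_j$ agree.*

*Proof.* Let $P^{(j)}=\int_0^\infty e^{At}b_jb_j^Te^{At}dt$ and $P_z=\sum_jz_jP^{(j)}$. The Gram matrix of $\xi[\omega]$ is $P_1/(1-\theta)$. The Gram matrix of $\xi[\eta]$ and the mixed Gram matrix both equal $P_z$. The quotient is therefore $1-(1-\theta)^\ell J_\ell(P_z)/J_\ell(P_1)$, where $J_1(X)=CXC^T$ and $J_2(X)=\|X\|_F^2$.

This settles $m=1$. For $m=2$, use $J_\ell(P^{(1)})=J_\ell(P^{(2)})$, together with $\operatorname{tr}(P^{(1)}P^{(2)})\ge0$ and $2z_1z_2\le z_1^2+z_2^2$. ∎

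## 4. $\mathcal H_2$ analysis of the boundary response

This section bounds how well a linear system of order proportional to $L$ can correlate with $g$. Define
$$
\kappa(d)=\big(d\,\Theta(d)\big)',\qquad\sigma(d)=-d^2\Theta'(d)>0,\qquad\text{so that}\quad\Theta=\kappa+\sigma/d .
$$
The probability density $\operatorname{sech}(\pi\nu)$ has characteristic function $\operatorname{sech}(x/2)$. Poisson summation therefore gives
$$
2\pi d\,\Theta(d)=\sum_{n\in\mathbb Z}\operatorname{sech}\frac n{2d}. \tag{4.1}
$$

### 4.1. Decomposing the hyperbolic secant

For $\beta>0$, let $p_\beta$ be the convolution of the uniform density on $[-\pi d,\pi d]$ with the centered normal density of variance $\beta$. We need the remainder in the Cohn–Kumar construction as a mixture of convolution squares, so we include a proof.

**Lemma 4.1.** *For each $d>0$, there are a continuous $q\ge0$ with $q(0)=\kappa(d)$ and a positive measure $\mathsf w$ on $(0,\infty)$ of mass $2\pi\sigma(d)$ such that*
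$$
\operatorname{sech}(\pi\nu)=q(\nu)+\int(p_\beta*p_\beta)(\nu)\,\mathsf w(d\beta),\qquad\nu\in\mathbb R. \tag{4.2}
$$
*Moreover, $\kappa$ increases strictly from $0$ to $1$ on $(0,\infty)$.*

*Proof.* Let $\mathcal E_n,\mathcal E_n'$ be independent exponential random variables of mean one. The product formula for $\cosh$ gives
$$
\operatorname{sech}(x/2)=\mathbb E\,e^{-Yx^2},\qquad Y=\sum_{n\ge1}\frac{\mathcal E_n'}{(2n-1)^2\pi^2}.
$$
Put $\tau_{2n-1}=\tau_{2n}=(n/d)^2$. For $i\ge0$ and $t\ge0$, define
$$
Q_i(t)=\prod_{n>i}\Big(1-\frac t{\tau_n}\Big),\qquad S_i=\sum_{n>i}\frac{\mathcal E_n}{\tau_n},\qquad\Phi_i(t)=\mathbb E\big[e^{-(Y-S_i)t};\,S_i<Y\big].
$$
Integrating over $\mathcal E_i$ yields $(1-t/\tau_i)\Phi_{i-1}(t)=\Phi_i(t)-\Phi_i(\tau_i)$. Multiply by $Q_i(t)$ and sum over $i\ge1$. The sum telescopes, and since $Q_i(t)\to1$ and $S_i\to0$, we obtain
$$
\operatorname{sech}(x/2)=Q_0(x^2)\Phi_0(x^2)+\sum_{i\ge1}\Phi_i(\tau_i)\,Q_i(x^2). \tag{4.3}
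$$
The coefficients $\Phi_i(\tau_i)$ are nonnegative, and setting $x=0$ shows that they are summable.

By the classical integral
$$
\int_{-\pi/2}^{\pi/2}\cos^{2a}(s)\,e^{2\mathrm iys}ds=\frac{\pi(2a)!}{4^a\,\Gamma(a+1+y)\Gamma(a+1-y)},
$$
the product $\prod_{n>a}(1-d^2x^2/n^2)$ is the characteristic function of a density on $[-\pi d,\pi d]$. This density is uniform for $a=0$. Each $Q_i(x^2)$ is a product of two such functions, so it belongs to a density on $[-2\pi d,2\pi d]$.

Let $\mathsf w$ be the law of $Y-S_0$ restricted to $(0,\infty)$. The first term in (4.3) is then the Fourier transform of the integral in (4.2). That integral is continuous in $\nu$, because $p_\beta*p_\beta\le1/(2\pi d)$. Define $q$ by (4.2). It is continuous, and by (4.3) it is nonnegative and vanishes for $|\nu|\ge2\pi d$.

To identify the constants, sum (4.2) over $\nu\in2\pi d'\mathbb Z$ for any $d'>0$. Poisson summation gives
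$$
\Theta(d')=\sum_nq(2\pi d'n)+\frac1{2\pi d'}\int\sum_n\widehat p_\beta(n/d')^2\,\mathsf w(d\beta)\ \ge\ q(0)+\frac{|\mathsf w|}{2\pi d'},
$$
with equality at $d'=d$. Thus the line $q(0)d'+|\mathsf w|/(2\pi)$ supports the function $d'\Theta(d')$ at $d$. Hence $q(0)=\kappa(d)$ and $|\mathsf w|=2\pi\sigma(d)$.

Since $d$ was arbitrary, $d\,\Theta(d)$ is convex. So $\kappa$ is nondecreasing, and it is real analytic. It tends to $0$ as $d\to0$ by (4.1), and to $1$ as $d\to\infty$ by (1.3). ∎

### 4.2. Bounding the norm via the order

The following inequality allows complex and repeated poles and any coupling between the channels.

**Theorem 4.2.** *Along a sequence $k\to\infty$, let $H_k(t)=C_ke^{A_kt}B_k$ be real $m\times m$ impulse responses of bounded norm, with $A_k$ stable of order at most $r_k$. Suppose that $\limsup r_k/L\le\rho$ for some $\rho\in(0,\infty)$, and that $\langle(H_k)_{jj},g\rangle/\|g\|\to\mu_j$. Then, for every $d>0$,*
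$$
\liminf\|H_k\|^2\ \ge\ \kappa(d)\sum_j\mu_j^2+\frac{\sigma(d)}\rho\Big(\sum_j\mu_j\Big)^2 .
$$

*Proof.* By Lemma 3.1, we may replace $g$ by $g_*$. Put $F(\nu)=C_k(-A_k)^{-1/2+\mathrm i\nu}B_k$, using principal powers. The Fourier transform of $\tau\mapsto e^{\tau/2}H_k(e^\tau)$ is $\Gamma(\frac12-\mathrm i\nu)F(\nu)$, and $|\Gamma(\frac12-\mathrm i\nu)|^2=\pi\operatorname{sech}(\pi\nu)$. With $\chi(\nu)=\int_{-L}^0e^{\mathrm i\nu\tau}d\tau$, Plancherel's theorem gives
$$
\|H_k\|^2=\frac12\int\operatorname{sech}(\pi\nu)\|F\|_F^2\,d\nu,\qquad\frac1{2\pi\sqrt L}\int\chi\,\Gamma(\tfrac12-\mathrm i\nu)F_{jj}\,d\nu\to\mu_j. \tag{4.4}
$$
The Fejér kernel $|\chi|^2/(2\pi L)$ is an approximate identity. By the Cauchy–Schwarz inequality, inserting a fixed bounded continuous function into the second integral therefore multiplies the limit by its value at $0$. Consequently,
$$
\frac1{2\pi\sqrt L}\int\chi\,\psi\,F_{jj}\,d\nu\to\frac{\psi(0)\mu_j}{\sqrt\pi} \tag{4.5}
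$$
whenever $\psi$ is continuous and $\psi(\nu)^2\cosh(\pi\nu)$ is bounded.

We treat the two parts of (4.2) in turn. Taking $\psi=\sqrt q$ in (4.5) and applying the Cauchy–Schwarz inequality gives
$$
\liminf\frac12\int q\,\|F\|_F^2\,d\nu\ge\kappa(d)\sum_j\mu_j^2. \tag{4.6}
$$

Next, fix $\beta$ and write $p=p_\beta$. Let $X$ be the integral operator on $L^2(\mathbb R;\mathbb C^m)$ with kernel
$$
\sqrt{p(\nu)}\,F(\nu-\nu')\sqrt{p(\nu')}=\Big(\sqrt{p(\nu)}\,C_k(-A_k)^{\mathrm i\nu}\Big)\Big((-A_k)^{-1/2-\mathrm i\nu'}B_k\sqrt{p(\nu')}\Big).
$$
Both factors decay rapidly, since $p$ has Gaussian tails and the matrix powers grow at most exponentially. Thus $X$ has rank at most $r_k$. As $p$ is even, $\|X\|_{HS}^2=\int(p*p)\|F\|_F^2\,d\nu$.

Let $R$ be the operator with kernel $\chi(\nu'-\nu)I/(2\pi)$. It is an orthogonal projector, being the Fourier conjugate of multiplication by the indicator of $[-L,0]$. Hence $|\operatorname{tr}(XR)|^2\le r_k\|X\|_{HS}^2$. On the other hand,
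$$
\operatorname{tr}(XR)=\frac1{2\pi}\int\chi\,\psi\,\operatorname{tr}F\,d\nu,\qquad\psi=\sqrt p*\sqrt p .
$$
This $\psi$ has Gaussian tails and $\psi(0)=1$. So (4.5) yields
$$
\liminf\frac12\int(p_\beta*p_\beta)\|F\|_F^2\,d\nu\ge\frac1{2\pi\rho}\Big(\sum_j\mu_j\Big)^2 .
$$
Integrate this against $\mathsf w$ using Fatou's lemma, and add (4.6). By (4.2) and (4.4), the claim follows. ∎

## 5. $\mathcal H_2$ optimal reduction under mesh refinement

Define
$$
\varepsilon_\ell(k,r)=\inf_{\widehat{\mathcal S}}\frac{\|\mathcal S_\ell-\widehat{\mathcal S}\|_{\mathcal H_2}}{\|\mathcal S_\ell\|_{\mathcal H_2}},
$$
where the infimum runs over all admissible BQO systems of order at most $r$. In this section,
$$
r_k\to\infty,\qquad r_k/L\to\rho\in[0,\infty). \tag{5.1}
$$

### 5.1. A constraint on all reduced systems

Given a reduced system, let $\mathcal U\subset\mathcal F$ be the span of $\Omega$ and the entries of $\widehat\xi$. Let $\eta_j$ be the orthogonal projection of $\omega_j$ onto $\mathcal U$, and put $z_j=\|\eta_j\|^2\in[1,(1-\theta)^{-1}]$.

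By (2.1), the entries of $\widehat\xi$ lie in $\mathcal K\otimes\mathcal U$. The reduced kernel that is compared with $K_\ell(\xi)$ in (2.2) therefore lies in $(\mathcal K\otimes\mathcal U)^{\otimes\ell}$. The projection of $K_\ell(\xi[\omega])$ onto this space is $K_\ell(\xi[\eta])$. Proposition 3.3 and Lemma 3.4 now give, uniformly over all reduced systems,
$$
\frac{\|\mathcal S_\ell-\widehat{\mathcal S}\|^2_{\mathcal H_2}}{\|\mathcal S_\ell\|^2_{\mathcal H_2}}\ \ge\ 1-\frac{(1-\theta)^\ell}m\sum_jz_j^\ell-o(1). \tag{5.2}
$$

It remains to bound the $z_j$. For $d>0$ and $z\in[1,(1-\theta)^{-1}]$, put
$$
D(z)=\theta z-\kappa(d)(z-1),\qquad W_d(z)=\frac{\sigma(d)(z-1)}{D(z)} .
$$
Here $D>0$, because $z-1\le\theta z$ and $\kappa<1$. Direct calculation gives
$$
W_d(1)=0,\qquad W_d(z(d))=d,\qquad W_d'=\sigma(d)\theta/D^2. \tag{5.3}
$$
So $W_d$ is strictly increasing. It is convex if $\kappa(d)\ge\theta$ and concave if $\kappa(d)\le\theta$.

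**Proposition 5.1.** *Assume (5.1). For admissible reduced systems of order at most $r_k$, every limit point of $(z_1,\dots,z_m)$ satisfies*
$$
\sum_jW_d(z_j)\le\rho\qquad\text{for all }d>0 .
$$

*Proof.* Write $\eta_j=\Omega+c_j^T\widehat\xi$, and define
$$
w_j=\langle\widehat N_j\widehat\xi+\widehat b_j\Omega,\ \omega_j\rangle=\langle\widehat N_j\widehat\xi+\widehat b_j\Omega,\ \eta_j\rangle,\qquad H_{ij}(t)=c_i^Te^{\widehat At}w_j,
$$
where the inner products are taken entrywise. By (2.1), every $\varphi\in L^2(0,\infty)$ satisfies
$$
\langle c_i^T\widehat\xi,\ \varphi\circ_j\omega_j\rangle=\langle c_i^T\widehat\xi,\ \varphi\circ_j\eta_j\rangle=\langle H_{ij},\varphi\rangle .
$$
Taking $i=j$ and $\varphi=\gamma g$, we obtain from (3.2) that $\gamma\langle H_{jj},g\rangle=z_j-1$. The maps $\varphi\mapsto z_j^{-1/2}\varphi\circ_j\eta_j$ are isometries with mutually orthogonal ranges. Bessel's inequality therefore gives
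$$
\sum_j\|H_{ij}\|^2/z_j\le\|c_i^T\widehat\xi\|^2=z_i-1 .
$$

Now rescale rows and columns by setting
$$
\widetilde H_{ij}=\frac{\sqrt{\theta z_i}}{D(z_i)}\,\frac{H_{ij}}{\sqrt{z_j}} .
$$
This is an impulse response of order at most $r_k$. It satisfies
$$
\mu_j:=\frac{\langle\widetilde H_{jj},g\rangle}{\|g\|}=\frac{z_j-1}{D(z_j)},\qquad\|\widetilde H\|^2\le\sum_j\frac{\theta z_j(z_j-1)}{D(z_j)^2}=\sum_j\big(\mu_j+\kappa(d)\mu_j^2\big).
$$
Pass to a subsequence converging to the limit point, and apply Theorem 4.2 with any $\rho'>\rho$. The terms containing $\kappa(d)$ cancel, which leaves $\sigma(d)\sum_j\mu_j\le\rho'$. Finally, let $\rho'\downarrow\rho$. ∎

### 5.2. Ladder models

Let $d_1,\dots,d_m\ge0$ have sum $\rho$. We give edge $j$ about $d_jL$ geometrically spaced poles. Put
$$
s=\lfloor r_k^{1/4}\rfloor,\qquad n_j=\big\lfloor d_j\min\{L,(r_k-s^2)/\rho\}\big\rfloor,
$$
with $n_j=0$ if $\rho=0$. Then $n_j/L\to d_j$ and $s^2+\sum_jn_j\le r_k$. The model is built in three steps.

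1. Let $U$ have the columns $\phi_i\otimes\phi_{i'}$ with $i,i'\le s$.
2. For each $j$, put $\Lambda_j=\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_{n_j})$ with $\widehat\lambda_i=e^{i/d_j}$, and $\varphi_i(t)=(2\widehat\lambda_i)^{1/2}e^{-\widehat\lambda_it}$.
3. Let $\widehat g_j$ be the orthogonal projection of $g$ onto the line spanned by $\sum_i\varphi_i$. Write $\widehat g_j(t)=a_j^Te^{-\Lambda_jt}\mathbf 1$, where $\mathbf 1$ is the vector of ones.

If $n_j=0$, block $j$ is omitted and $\widehat g_j=0$. The reduced system is
$$
\begin{aligned}
\dot{\widehat x}_j&=-\Lambda_j\widehat x_j+\gamma\mathbf 1\,(1+a_j^T\widehat x_j)u_j,\qquad j=1,\dots,m,\\
\dot{\widehat x}_0&=U^TAU\widehat x_0+\sum_jU^Tb_j\,(1+a_j^T\widehat x_j)u_j,\\
\widehat y_1&=CU\widehat x_0,\qquad\widehat y_2=\widehat x_0^T\widehat x_0 .
\end{aligned}\tag{5.4}
$$

**Proposition 5.2.** *System (5.4) is admissible and has order at most $r_k$. If $\ell=1$ or if all $d_j$ agree, its squared relative $\mathcal H_2$ error for $y_\ell$ tends to $\frac1m\sum_jE_\ell(d_j)$. For $m=2$ and $d_1=d_2$, it is symmetric.*

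*Proof.* Let $d_j>0$. We have
$$
\langle\varphi_i,\varphi_{i'}\rangle=\operatorname{sech}\frac{i-i'}{2d_j},\qquad\langle g_*,\varphi_i\rangle=\sqrt2-O\big(\widehat\lambda_i^{1/2}/k+e^{-\widehat\lambda_i}\big).
$$
The error terms have a bounded sum, since the $\widehat\lambda_i$ form a geometric sequence in $[1,k^2]$. By (4.1) and Lemma 3.1,
$$
\Big\|\sum_i\varphi_i\Big\|^2\sim2\pi d_j\Theta(d_j)\,n_j,\qquad\Big\langle g,\sum_i\varphi_i\Big\rangle\sim\sqrt2\,n_j .
$$
Hence $\|\widehat g_j\|^2/\|g\|^2\to1/\Theta(d_j)$.

The kernel $\eta_j$ of $1+a_j^T\widehat x_j$ solves $\eta_j=\Omega+\gamma\widehat g_j\circ_j\eta_j$. Since $\gamma^2\|\widehat g_j\|^2\le\theta$, the system is admissible. As $\langle g,\widehat g_j\rangle=\|\widehat g_j\|^2$, we also have
$$
\langle\eta_j,\omega_j\rangle=\|\eta_j\|^2=(1-\gamma^2\|\widehat g_j\|^2)^{-1}\to z(d_j),
$$
and this remains true for $d_j=0$.

The kernel of $U\widehat x_0$ is $UU^T\xi[\eta]$. By (3.1),
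$$
\int_0^\infty\|(I-UU^T)e^{At}b_j\|^2dt\lesssim\gamma^2\sum_{\max(i,i')>s}\frac1{i^2i'^2}\lesssim\frac{\gamma^2}s. \tag{5.5}
$$
So this kernel differs from $\xi[\eta]$ by $o(\gamma)$. The limit now follows from (2.3), Proposition 3.3 and Lemma 3.4. Symmetry for $d_1=d_2$ holds because the reflection of the square preserves the range of $U$. ∎

### 5.3. The optimal error

Define $d_1^*$ and $d_2^*$ by
$$
\kappa(d_1^*)=\theta,\qquad2\kappa(d_2^*)+\frac{\theta^2}{\Theta(d_2^*)}=3\theta .
$$
Both $\kappa$ and $1/\Theta$ increase strictly from $0$ to $1$, and $2+\theta^2>3\theta$. The roots therefore exist and are unique, with $d_1^*<d_2^*$.

**Theorem 5.3.** *Fix $\theta\in(0,1)$, let $\gamma=\sqrt\theta/\|g\|$, and assume (5.1). Let $\ell\in\{1,2\}$.*

*(a) If $m=1$, or if $\rho=0$, or if $m=2$ and $\rho\ge2d_\ell^*$, then*
$$
\varepsilon_\ell(k,r_k)^2\to E_\ell(\rho/m).
$$

*(b) If $m=2$ and the infimum is restricted to symmetric reduced systems, the limit is $E_\ell(\rho/2)$ for every $\rho$.*

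*(c) If $m=2$ and $0<\rho\le d_1^*$, then*
$$
\varepsilon_1(k,r_k)^2\to\tfrac12\big(E_1(\rho)+\theta\big)<E_1(\rho/2).
$$

*Model (5.4) attains these limits, with $d_j=\rho/m$ in (a) and (b), and with $(d_1,d_2)=(\rho,0)$ in (c). The statements for $\ell=1$ also hold for the two-output system $\mathcal S$.*

*Proof.* Proposition 5.2 gives all upper bounds, since $E_1(0)=\theta$. For the lower bounds, take reduced systems within $o(1)$ of the infimum. By (5.2), it suffices to bound the limit points $(z_j)$ in Proposition 5.1.

(a) If $\rho=0$, then all $z_j=1$. If $m=1$ and $\rho>0$, the choice $d=\rho$ and (5.3) give $z_1\le z(\rho)$.

Now let $m=2$ and $d=\rho/2\ge d_\ell^*$, and write $\bar z=z(d)$. For $\ell=1$, the function $W_d$ is convex. Hence $W_d(\frac{z_1+z_2}2)\le d$, which means $z_1+z_2\le2\bar z$.

For $\ell=2$, put
$$
c=\frac{W_d'(\bar z)}{2\bar z}>0,\qquad\Delta(z)=W_d(z)-d-c\,(z^2-\bar z^2).
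$$
Then $D\Delta$ is a cubic polynomial with a double root at $\bar z>1$ and leading coefficient $c(\kappa(d)-\theta)>0$. From (5.3),
$$
\Delta(1)=d\,\frac{2\kappa(d)+\theta^2/\Theta(d)-3\theta}{2(\Theta(d)-\kappa(d))}\ge0 .
$$
So the third root is at most $1$, and $\Delta\ge0$ on $[1,(1-\theta)^{-1}]$. Adding $\Delta(z_1)\ge0$ and $\Delta(z_2)\ge0$, and using Proposition 5.1, gives $z_1^2+z_2^2\le2\bar z^2$.

(b) The case $\rho=0$ follows from (a). Otherwise, the choice $d=\rho/2$ gives $\min(z_1,z_2)\le z(\rho/2)$. The output kernel of a symmetric system lies in $(\mathcal K\otimes\mathcal U')^{\otimes\ell}$, where $\mathcal U'=\mathcal U\cap\mathsf J\mathcal U$. Hence (5.2) also holds with $\mathcal U'$ in place of $\mathcal U$. Since $\mathsf J\omega_1=\omega_2$, the projections of both $\omega_j$ onto $\mathcal U'$ have squared norm at most $\min(z_1,z_2)$.

(c) Take $d=\rho$. Then $z_j\le z(\rho)$, and concavity gives
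$$
W_\rho(z_j)\ge\rho\,\frac{z_j-1}{z(\rho)-1}.
$$
Summing yields $z_1+z_2\le z(\rho)+1$, which is the lower bound. For the strict inequality, write
$$
z(d)-1=\frac{\theta d}{d\,\Theta(d)-\theta d}.
$$
The denominator has derivative $\kappa(d)-\theta<0$ on $(0,d_1^*)$. Therefore $2(z(\rho/2)-1)<z(\rho)-1$.

Finally, $\|\mathcal S_2\|_{\mathcal H_2}=o(\|\mathcal S_1\|_{\mathcal H_2})$ by Proposition 3.3. This proves the statement about $\mathcal S$. ∎

The symmetry breaking in (c) comes from the feedback. Capturing a fraction $a$ of $\|g\|^2$ on one edge yields the factor $1/(1-\theta a)$, which is convex in $a$. When states are scarce, concentrating them on one edge therefore pays.

**Remark 5.4.** For $m=2$, the theorem leaves the unrestricted limit open when $d_1^*<\rho<2d_1^*$ for $y_1$, and when $0<\rho<2d_2^*$ for $y_2$. These ranges concern very low orders unless $\theta$ is close to $1$. Indeed, $\kappa(1/4)\approx0.885$ and $\Theta(1/4)\approx1.029$. For $\theta\le3/4$, part (a) therefore covers both outputs whenever $\lim r_k/\log k\ge1$.

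## 6. Consequences for the reduced order and the outputs

Let $m=2$. By Theorem 5.3 with $\rho=0$ and monotonicity in $r$, models of order $o(\log k)$ have a relative error of at least $\sqrt\theta-o(1)$. The order required for a small tolerance is as follows.

**Corollary 6.1.** *Fix $\theta\in(0,1)$ and $0<\epsilon<E_\ell(d_\ell^*)^{1/2}$. Let $r_\ell(k,\epsilon)$ be the least $r$ with $\varepsilon_\ell(k,r)\le\epsilon$. Then*
$$
\lim_{k\to\infty}\frac{r_\ell(k,\epsilon)}{\log k}=4E_\ell^{-1}(\epsilon^2)=\frac4{\pi^2}\log\frac1\epsilon+\frac2{\pi^2}\log\frac{4\ell\theta}{1-\theta}+o(1),
$$
*where $o(1)$ refers to $\epsilon\to0$.*

*Proof.* The function $E_\ell$ is continuous and decreases strictly to $0$. Apply Theorem 5.3(a) with $\rho/2$ slightly above and slightly below $E_\ell^{-1}(\epsilon^2)$. The expansion follows from $\Theta(d)-1\sim4e^{-2\pi^2d}$. ∎

The table evaluates the limits in Theorem 5.3(a) for $\theta=1/2$.

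| $\lim r_k/\log k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\lim\varepsilon_1$ | $0.71$ | $0.17$ | $0.014$ | $0.0012$ |
| $\lim\varepsilon_2$ | $0.87$ | $0.23$ | $0.020$ | $0.0017$ |

The $\mathcal H_2$ error bounds the output error, with a factor independent of $k$ when the rescaled input $u$ has bounded energy [8, Corollary 4.8]. For such inputs, however, the ladder states are not needed.

**Proposition 6.2.** *Fix $\theta\in(0,1)$. Consider (5.4) with $n_1=n_2=0$ and any $1\le s\le k$. For $\|u\|_{L^2}\le1$,*
$$
\sup_{t\ge0}|y_\ell(t)-\widehat y_\ell(t)|\lesssim\big(s^{-1/2}+(\log k)^{-1/2}\big)\|\mathcal S_\ell\|_{\mathcal H_2}.
$$

*Proof.* Put $|x|^2=-x^TAx\ge\|x\|^2$. On each grid line we have $w_1^2=\sum_a(w_a-w_{a+1})(w_a+w_{a+1})$, where $w_{k+1}=0$. This gives $\|V_j^Tx\|^2\le2\|x\|\,|x|$.

On any finite time interval starting at $0$, let $[x]^2=\sup_t\|x\|^2+\int|x|^2dt$. Then the $L^2$ and $L^4$ norms of $V_j^Tx$ are $\lesssim[x]$. Let $x^0$ solve (1.2) with $N_j=0$, and put $x^1=x-x^0$. The energy identities and Hölder's inequality give
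$$
[x^0]^2\lesssim\gamma[x^0],\qquad[x^1]^2\lesssim\gamma[x^1]\big([x^1]+[x^0]\big).
$$
Hence $[x^0]\lesssim\gamma$ and $[x^1]\lesssim\gamma^2$, uniformly in the interval. Moreover, $\|x^0(t)-U\widehat x_0(t)\|\lesssim\gamma s^{-1/2}$ by (5.5). The output error is therefore $\lesssim\gamma^\ell(\gamma+s^{-1/2})$, and Proposition 3.3 completes the proof. ∎

If $s\to\infty$ with $s^2=o(\log k)$, these models have a vanishing output error on the scale $\|\mathcal S_\ell\|_{\mathcal H_2}$, although their relative $\mathcal H_2$ error does not vanish.

## 7. Conclusion

For the Robin-controlled heat equation at a fixed fraction of the critical input scaling, the order needed for a small $\mathcal H_2$ error grows logarithmically with the grid size. Outside the ranges named in Remark 5.4, we determined the limit of the globally optimal error and gave explicit models that attain it. With two controlled edges and the mean temperature as output, these models are symmetric at high order and necessarily asymmetric at small positive ratios $r/\log k$. The results are asymptotic in $\log k$, and we make no claim about their accuracy on a particular grid.

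## References

[1] L. Baratchart, S. Chevillard, and T. Qian, *Minimax principle and lower bounds in $H^2$-rational approximation*, J. Approx. Theory, 206 (2016), pp. 17–47.

[2] L. Baratchart, H. Stahl, and F. Wielonsky, *Asymptotic error estimates for $L^2$ best rational approximants to Markov functions*, J. Approx. Theory, 108 (2001), pp. 53–96.

[3] P. Benner and T. Breiten, *Interpolation-based $\mathcal H_2$-model reduction of bilinear control systems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 859–885.

[4] P. Benner and T. Damm, *Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems*, SIAM J. Control Optim., 49 (2011), pp. 686–711.

[5] G. Beylkin and L. Monzón, *Approximation by exponential sums revisited*, Appl. Comput. Harmon. Anal., 28 (2010), pp. 131–149.

[6] F. Caravenna, R. Sun, and N. Zygouras, *Universality in marginally relevant disordered systems*, Ann. Appl. Probab., 27 (2017), pp. 3050–3112.

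[7] H. Cohn and A. Kumar, *Universally optimal distribution of points on spheres*, J. Amer. Math. Soc., 20 (2007), pp. 99–148.

[8] H. Faßbender, S. Gugercin, and T. Peters, *Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions*, arXiv:2607.19507, 2026.

[9] H. Faßbender, S. Gugercin, and T. Peters, *Truncated $\mathcal H_2$ optimal model order reduction for bilinear quadratic output systems*, arXiv:2610.37387, 2026.

[10] A. E. Frazho, *A shift operator approach to bilinear system theory*, SIAM J. Control Optim., 18 (1980), pp. 640–658.

[11] D. W. Kammler, *Least squares approximation of completely monotonic functions by sums of exponentials*, SIAM J. Numer. Anal., 16 (1979), pp. 801–818.

[12] S. Reiter, I. Pontes Duff, I. V. Gosea, and S. Gugercin, *$\mathcal H_2$ optimal model reduction of linear systems with multiple quadratic outputs*, arXiv:2405.05951, 2024.

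[13] L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974), pp. 397–399.

[14] L. Zhang and J. Lam, *On $H_2$ model reduction of bilinear systems*, Automatica, 38 (2002), pp. 205–216.

[15] *Sharp Gaussian approximation on the line*, arXiv:2612.31705, 2026.
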